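# A $1/\sqrt t$ Step-size Threshold for Distributed Low-rank Matrix Recovery from Noisy Data without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many factorized low-rank recovery problems have a benign geometry without a balancing regularizer, even when the columns are spread over a network. The corresponding guarantee for distributed gradient descent (DGD), however, covers only exactly low-rank data and assumes bounded iterates. We analyze DGD without these two restrictions. We consider step sizes $ct^{-a}$, connected networks with positive definite mixing matrices, and analytic losses that are coercive on low-rank matrices and have a benign centralized geometry. If $1/2<a\le1$ and the schedule starts late enough, DGD converges from almost every point of a given ball to a global minimizer, with exact consensus. Suppose next that the optimum is unique, has the full factorization rank, and has local gradients satisfying a rank condition that noise typically produces. If $a<1/2$, every trajectory then has an error floor independent of the step sizes. At $a=1/2$ we give explicit values of $c$ for success and for failure, and they coincide in rank one. For noiseless data, a two-node example shows that every small constant step size makes DGD diverge from open sets arbitrarily close to the origin. The boundedness assumption in the earlier guarantee therefore cannot be dropped.

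## I. Introduction

A standard way to minimize a loss $f(X)$ over $n\times m$ matrices of rank at most $r$ is to write $X=UV^\top$ and minimize $g(U,V)=f(UV^\top)$. Analyses of this problem often add the regularizer $\|U^\top U-V^\top V\|_F^2$. Li, Li, Zhu, Tang and Wakin [1] showed that the geometry is benign without it. If $f$ is sufficiently well conditioned on low-rank matrices and has a low-rank critical point, each critical point of $g$ is a global minimizer or a strict saddle.

The same holds when the columns of $X$ are divided among the nodes of a network and a quadratic penalty ties the local copies of $U$ together [1], [2]. Gradient descent on this penalized objective is the algorithm DGD+LOCAL of Zhu, Li, Yang, Tang and Wakin [2], which we call DGD. For exactly low-rank matrix factorization, they proved almost sure convergence to a global minimizer with exact consensus, *conditioned on the iterates staying in a prescribed ball* [2, Theorem 9].

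### A. What Does the Network Do to the Balance?

Without a regularizer, the sublevel sets of $g$ are unbounded. Centralized gradient descent is protected by a conservation law: gradient flow keeps $V^\top V-U^\top U$ constant. This law underlies the regularizer-free convergence results in [3]–[5].

Averaging over a network breaks the law in one direction. Whenever the nodes disagree, averaging shrinks the shared factor, and the local factors grow to compensate. At a critical point this drift must vanish, which is why critical points have exact consensus [2, Proposition 3]. Along a trajectory the drift accumulates, and larger local factors produce more disagreement. Broken conservation laws have been studied for other training dynamics [6], including scale growth under stochastic gradient descent in linear autoencoders [7].

### B. Is a Benign Geometry Enough?

General DGD theory suggests that the schedule should matter little. For smooth strongly convex problems, a constant step size $\eta$ gives an $O(\eta)$ error [8]. For non-convex problems with bounded and Lipschitz gradients, every schedule proportional to $t^{-a}$ with $0<a\le1$ leads to consensus and stationarity [9]. Saddle avoidance has also been established, for constant step sizes [10] and in continuous time [11]. None of these results controls the growth of unregularized factors.

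We show that this growth decides whether DGD succeeds. Let $\eta_t=ct^{-a}$. We assume that the losses are analytic and coercive on low-rank matrices, that $g$ has a benign geometry, and that the mixing matrix is positive definite.

- **Fast decay.** For $1/2<a\le1$ and a late enough start of the schedule, DGD converges to a global minimizer from almost every point of a given ball. The data may be noisy (Theorem III.1).
- **Slow decay.** Suppose that the optimum is unique, has rank $r$, and has a positive definite *heterogeneity matrix* $H$ (Definition III.2). For $0\le a<1/2$, every trajectory has an error floor, however small $c$ is (Theorem III.2).
- **Critical decay.** Under the same conditions and for $a=1/2$, every trajectory fails if $4c^2\operatorname{tr}(H)/r>1$. If $4c^2\lambda_{\max}(H)<1$, almost every initial point succeeds once the schedule starts late enough, although the local factors diverge (Theorems III.2 and III.3).
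- **Noiseless data.** In the setting of [1], with an optimum of rank $r$, almost every initial point gives linear convergence for all constant step sizes below a bound that depends on that point. A two-node example shows that this bound cannot be made uniform on any ball around the origin (Theorem III.4).

The following informal calculation shows where the threshold comes from.

**Example I.1 (Two noisy columns).** Two nodes hold the columns $(1,\delta)^\top$ and $(1,-\delta)^\top$, with $0<\delta<1$, and seek the best rank-one approximation. Let $\lambda$ be the second eigenvalue of the mixing matrix. Consider states with local copies $(p,\pm q)^\top$ and local factors both equal to $v$. While $\eta_tv^2$ is small, the disagreement settles at $q\approx\eta_t\delta v/(1-\lambda)$. Once $v$ dominates $p$, each step multiplies $v^2$ by about $1+2H\eta_t^2$, where $H=\delta^2/(1-\lambda)$. The error $qv$ in the product is therefore proportional to
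$$\eta_t\exp\Big(2H\sum_{s\le t}\eta_s^2\Big).$$
For $\eta_t=c/\sqrt t$ this has order $t^{2c^2H-1/2}$, so the critical value is $c=\sqrt{1-\lambda}/(2\delta)$.

Section II formulates the problem, Section III states and proves the results, and Section IV concludes.

## II. Problem Formulation

Split $X=[X_1\ \cdots\ X_J]$ into $J\ge2$ blocks $X_j\in\mathbb R^{n\times m_j}$, and let $f(X)=\sum_jf_j(X_j)$. The *centralized* problem is
$$\underset{U\in\mathbb R^{n\times r},\ V\in\mathbb R^{m\times r}}{\text{minimize}}\quad g(U,V)=\sum_{j=1}^Jf_j(UV_j^\top),\tag{II.1}$$
where $V$ stacks the blocks $V_j\in\mathbb R^{m_j\times r}$.

In the *distributed* setting, node $j$ holds $V_j$ and a copy $U^j$ of $U$. The mixing matrix $W\in\mathbb R^{J\times J}$ is symmetric, doubly stochastic and positive definite, and its graph is connected. The weights used in [2, Remark 3] have these properties. Let $\lambda\in(0,1)$ be the second largest eigenvalue of $W$, and put $L=I-W$. DGD is the iteration
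$$\begin{aligned}U^j_{t+1}&=\sum_iW_{ji}U^i_t-\eta_t\nabla f_j(U^j_tV_{j,t}^\top)V_{j,t},\\ V_{j,t+1}&=V_{j,t}-\eta_t\nabla f_j(U^j_tV_{j,t}^\top)^\top U^j_t.\end{aligned}\tag{II.2}$$
We take $\eta_t=ct^{-a}$ with $c>0$ and start the run at an index $t_0\ge1$. For $a>0$, a large $t_0$ makes the first steps small.

Let $\mathbf U$ stack the copies $U^j$, with $W$ and $L$ acting blockwise. Write $Z=(\mathbf U,V)$ and $\Phi(Z)=\sum_jf_j(U^jV_j^\top)$. Then (II.2) is a gradient step of size $\eta_t$ on $F_{\eta_t}$, where
$$F_\eta(Z)=\Phi(Z)+\frac1{2\eta}\langle\mathbf U,L\mathbf U\rangle.\tag{II.3}$$
This is the distributed objective of [1], with weights $W_{ij}/(4\eta)$ on ordered pairs.

Norms are Frobenius norms. We use the following notation:

- $\bar U$ is the average of the copies, and $E=\mathbf U-\mathbf 1\otimes\bar U$ is the disagreement.
- $\bar Z=(\mathbf 1\otimes\bar U,V)$ is the orthogonal projection of $Z$ onto the consensus subspace $\mathcal C$.
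- $h$ is the restriction of $\Phi$ to $\mathcal C$. It equals $g$ after a linear change of variables.
- $\Delta(Z)=V^\top V-\mathbf U^\top\mathbf U$ is the imbalance, and $\Delta_t=\Delta(Z_t)$.

**Lemma II.1.** *The derivative of $\Delta$ along $\nabla h$ vanishes on $\mathcal C$. With $A=\mathbf U_{t+1}-\mathbf U_t$ and $B=V_{t+1}-V_t$, DGD satisfies*
$$\Delta_{t+1}-\Delta_t=2E_t^\top LE_t-A^\top A+B^\top B.\tag{II.4}$$

*Proof.* Both $\mathbf U^\top\nabla_{\mathbf U}\Phi$ and $(\nabla_V\Phi)^\top V$ equal $\sum_j(U^j)^\top\nabla f_j(U^jV_j^\top)V_j$. Hence the derivative of $\Delta$ along $\nabla\Phi$ is zero. On $\mathcal C$, replacing the blocks of $\nabla_{\mathbf U}\Phi$ by their average does not change $\mathbf U^\top\nabla_{\mathbf U}\Phi$, which gives the first claim. For the second, expand $\Delta_{t+1}$ with $A=-L\mathbf U_t-\eta_t\nabla_{\mathbf U}\Phi$ and $B=-\eta_t\nabla_V\Phi$, and use $\mathbf U^\top L\mathbf U=E^\top LE$. ∎

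## III. Main Results

### A. Global Convergence with Fast-decaying Step Sizes

We first specify the class of problems.

**Definition III.1.** Problem (II.1) is *benign* if:

1. each $f_j$ is real analytic;
2. $f(X)\to\infty$ as $\|X\|\to\infty$ with $\operatorname{rank}X\le r$;
3. every critical point of $g$ is a global minimizer or has a Hessian with a negative eigenvalue.

For a benign problem we subtract a constant so that $\min g=0$.

Two families are known to satisfy the third condition, and both satisfy the second.

- *Noiseless recovery* [1, Theorem III.1]. Here $\alpha\|D\|^2\le\nabla^2f(X)[D,D]\le\beta\|D\|^2$ whenever $\operatorname{rank}X\le2r$ and $\operatorname{rank}D\le4r$, with $\alpha>0$ and $\beta/\alpha\le3/2$. In addition, $\nabla f(X^\star)=0$ for some $X^\star$ of rank at most $r$.
- *Low-rank approximation* [2, Theorem 8]. Here $f(X)=\frac12\|X-Y\|^2$ for an arbitrary matrix $Y$.

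We use the Łojasiewicz inequality (see [12]). Near a critical point $Z_*$ of an analytic function $h$, one has $|h-h(Z_*)|^\theta\le C\|\nabla h\|$ for some $\theta\in(0,1)$, and hence for every larger $\theta<1$. It implies that nearby critical points have the same value and that bounded gradient flow trajectories converge.

**Theorem III.1.** *Let the problem be benign, and fix $a\in(1/2,1]$, $c>0$ and $R>0$. For all sufficiently large $t_0$, every run of (II.2) with $\|Z_{t_0}\|\le R$ converges. Its limit satisfies $U^1=\cdots=U^J=U$, where $(U,V)$ is a critical point of $g$. For Lebesgue almost every such initial point, $(U,V)$ is a global minimizer.*

*Proof.* Project (II.2) onto $\mathcal C$ and its orthogonal complement. While the iterates remain in a fixed bounded set, $\|E_{t+1}\|\le\lambda\|E_t\|+C\eta_t$. Since $\eta_t/\eta_{t+1}$ is close to one for large $t_0$, we obtain
$$\|E_t\|\le\lambda^{t-t_0}\|E_{t_0}\|+C\eta_t,\tag{III.1}$$
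$$\bar Z_{t+1}=\bar Z_t-\eta_t\big(\nabla h(\bar Z_t)+\xi_t\big),\qquad\|\xi_t\|\le C\|E_t\|.\tag{III.2}$$
The constants do not depend on $t_0$. For small steps, Taylor's formula and Lemma II.1 then give
$$h(\bar Z_{t+1})\le h(\bar Z_t)-\tfrac{\eta_t}2\|\nabla h(\bar Z_t)\|^2+C\eta_t\|E_t\|^2,\tag{III.3}$$
$$\|\Delta(\bar Z_{t+1})-\Delta(\bar Z_t)\|\le C\eta_t(\|E_t\|+\eta_t).\tag{III.4}$$

**Boundedness.** Let $M$ exceed the values of $h(\bar Z)$ and $\|\Delta(\bar Z)\|$ on the initial ball by at least one. Put
$$\mathcal K=\{\bar Z\in\mathcal C:\ h(\bar Z)\le M,\ \|\Delta(\bar Z)\|\le M\}.$$
This set is compact, because $\bar UV^\top$ is bounded on it and
$$\|V^\top V\|^2+J^2\|\bar U^\top\bar U\|^2=\|\Delta(\bar Z)\|^2+2J\|\bar UV^\top\|^2.$$
Suppose that $\bar Z_s\in\mathcal K$ and $\|E_s\|\le R+1$ for $s\le t$. By (III.1), the total increases allowed by (III.3) and (III.4) are $O(\eta_{t_0}+\sum_{s\ge t_0}\eta_s^2)$. As $a>1/2$, they are less than one for large $t_0$. Thus both conditions hold at time $t+1$, and by induction at all times. In particular $E_t\to0$.

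**Convergence.** We use a Łojasiewicz argument with summable errors, in the manner of [13]. For large $t$ we have $\|E_t\|\le C\eta_t$. Set
$$b_t=\|\nabla h(\bar Z_t)\|+\eta_t,\qquad u_t=C'\sum_{s\ge t}\eta_s^3,$$
with $C'$ large. By (III.3), the quantity $h(\bar Z_t)+u_t$ decreases by at least $\eta_tb_t^2/4$ at each step. Let $h_\infty$ be its limit, and put $\ell_t=h(\bar Z_t)+u_t-h_\infty>0$. Since $\sum_t\eta_t=\infty$, some limit point $Z_*$ of $\bar Z_t$ is critical for $h$.

Choose a Łojasiewicz exponent $\theta<1$ at $Z_*$ with $a+(3a-1)\theta>1$. This is possible because $a>1/2$, and it makes $\sum_t\eta_tu_t^\theta$ finite. Near $Z_*$ we have $\ell_t^\theta\le C(b_t+u_t^\theta)$. By concavity,
$$C\big(\ell_t^{1-\theta}-\ell_{t+1}^{1-\theta}\big)\ge\frac{\eta_tb_t^2}{b_t+u_t^\theta}\ge\eta_t(b_t-u_t^\theta).$$
Therefore, while $\bar Z_t$ is near $Z_*$,
$$\|\bar Z_{t+1}-\bar Z_t\|\le C\big(\ell_t^{1-\theta}-\ell_{t+1}^{1-\theta}\big)+C\eta_tu_t^\theta.$$
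The tail sums of the right side tend to zero. A sufficiently late and close visit to $Z_*$ thus keeps the sequence in the neighborhood, with finite length. Hence $Z_t\to Z_*$.

**Avoidance of saddles.** A saddle of $g$ need not be a fixed point of DGD, so the results of [14], [15] do not apply directly. We compare pairs of trajectories with a cone argument from stable manifold theory.

Let $Z_*$ be a strict saddle of $h$. Let $\mathcal U\subset\mathcal C$ be the negative eigenspace of $\nabla^2h(Z_*)$, with all its eigenvalues at most $-\gamma<0$. Put $\epsilon=\gamma/12$, and take a ball $\mathcal B$ around $Z_*$ on which $\|\nabla^2\Phi-\nabla^2\Phi(Z_*)\|\le\epsilon$.

Consider two trajectories that lie in $\mathcal B$ for all $t\ge T$, where $T$ is large. Let $p_t,q_t,e_t$ be the norms of the components of their difference in $\mathcal U$, $\mathcal C\cap\mathcal U^\perp$ and $\mathcal C^\perp$. Integrating the Hessian along the segment between them gives
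$$\begin{aligned}p_{t+1}&\ge(1+\gamma\eta_t)p_t-\epsilon\eta_t(p_t+q_t)-C\eta_te_t,\\ q_{t+1}&\le q_t+\epsilon\eta_t(p_t+q_t)+C\eta_te_t,\\ e_{t+1}&\le\lambda e_t+C\eta_t(p_t+q_t+e_t).\end{aligned}$$
Let $\kappa=\epsilon/C$ and $\omega_t=p_t-q_t-\kappa e_t$. Take $T$ so large that $(2C+\epsilon)\eta_T\le\kappa(1-\lambda)$. If $\omega_t>0$, then $q_t<p_t$ and
$$\omega_{t+1}\ge\omega_t+(\gamma-6\epsilon)\eta_tp_t\ge(1+\gamma\eta_t/2)\,\omega_t.$$
This forces $\omega_t\to\infty$, which is impossible in $\mathcal B$. Hence $p_T\le q_T+\kappa e_T$ for every such pair. The states at time $T$ whose trajectories remain in $\mathcal B$ therefore lie on a Lipschitz graph over $\mathcal U^\perp$, and form a null set.

Each update map is analytic. For large $t_0$ its Jacobian at the origin is invertible, because $W\succ0$. Its Jacobian is then invertible almost everywhere, so preimages of null sets are null. Countably many balls $\mathcal B$ cover the strict saddles. A union over these balls and over $T$ completes the proof. ∎

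The same proof applies when every node holds copies of *both* factors and a loss $f_j(X)$ of the whole matrix. One lets $W$ act on both stacks and defines $\Delta$ and $E$ from both. The second and third conditions of Definition III.1 then concern only $\sum_jf_j$, so an individual node may hold very few measurements.

### B. Failure with Slowly Decaying Step Sizes

In this subsection and the next, the problem is benign. We also assume that $f$ has a unique minimizer $X^\star$ among matrices of rank at most $r$, and that $\operatorname{rank}X^\star=r$. Write $X^\star=U^\star V^{\star\top}$ with $V^{\star\top}V^\star=I$.

The raw disagreement $\|E\|$ can be made small by rescaling the factors. We therefore measure optimality and consensus together, through
$$\operatorname{err}(Z)=\max_j\|U^jV^\top-X^\star\|.$$

**Definition III.2.** Let $K\in\mathbb R^{nJ\times r}$ stack the local gradients $K_j=\nabla f_j(X_j^\star)V_j^\star$. The *heterogeneity matrix* is
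$$H=K^\top L^\dagger K\in\mathbb R^{r\times r}.$$

The blocks $K_j$ sum to zero by optimality. Hence $H\succ0$ exactly when $K$ has rank $r$. The eigenvalues of $H$ do not depend on the choice of $V^\star$. In noiseless recovery, $H=0$.

**Theorem III.2.** *Under the assumptions of this subsection, suppose that $H\succ0$. The following statements hold for every initial point and every $t_0$.*

1. *If $0\le a<1/2$, then $\limsup_t\operatorname{err}(Z_t)\ge\epsilon_0$, where $\epsilon_0>0$ depends only on the problem and $W$.*
2. *If $a=1/2$ and $4c^2\operatorname{tr}(H)/r>1$, the same holds with $\epsilon_0$ depending also on $c$.*
3. *If $a=1/2$ and $\operatorname{err}(Z_t)\to0$, then $\sigma_r(V_t)\to\infty$.*

The proof needs estimates that are uniform in the scale of the factors. Define
$$\Gamma=V^{\star\top}V,\qquad N_t=\eta_t^{-1}E_t\Gamma_t^{-1}+L^\dagger K.$$
In the next lemma, the implied constants depend only on the problem and $W$.

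**Lemma III.1.** *Let $\epsilon>0$ be sufficiently small.*

*(i) If $\operatorname{err}(Z)\le\epsilon$, then $\Gamma$ is invertible and*
$$U^j=(U^\star+O(\epsilon))\Gamma^{-\top},\quad V=(V^\star+O(\epsilon))\Gamma,\quad\nabla_{\mathbf U}\Phi=(K+O(\epsilon))\Gamma.\tag{III.5}$$
*If also $\Delta(Z)\succeq-bI$ with $b\ge0$, then $\|\Gamma^{-1}\|^2=O(1+b)$.*

*Suppose next that $Z_t$ and $Z_{t+1}$ both have error at most $\epsilon$, and that $\eta_t/\eta_{t+1}\le1+\epsilon$.*

*(ii) If $H\succ0$, then $\eta_t\|\Gamma_t\|^2\le1$.*

*(iii) If $\eta_t\|\Gamma_t\|^2\le1$, then $\|N_{t+1}\|\le\frac{1+\lambda}2\|N_t\|+O(\epsilon)$.*

*Proof.* (i) Multiplying $U^jV^\top=X^\star+O(\epsilon)$ by $V^\star$ gives $U^j\Gamma^\top=U^\star+O(\epsilon)$. Since $U^\star$ has rank $r$, the matrix $\Gamma$ is invertible. The identity $(U^j\Gamma^\top)(V\Gamma^{-1})^\top=U^jV^\top$ gives the second formula in (III.5), and the third follows from the smoothness of $f_j$. Now evaluate $\mathbf U^\top\mathbf U\preceq V^\top V+bI$ on a right singular vector of $\Gamma$ for its least singular value $\sigma$. This gives $\sigma^{-2}=O(\sigma^2+b)$, and hence the last claim.

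(ii) Put $S=\eta_t\Gamma_t\Gamma_t^\top$ and $B=(\Gamma_t\Gamma_{t+1}^{-1})^\top$. Multiply the update of $\mathbf U$ by $\Gamma_t^\top$ and apply (III.5) at both times:
$$(\mathbf 1\otimes U^\star+O(\epsilon))B=\mathbf 1\otimes U^\star+O(\epsilon)-(K+O(\epsilon))S.$$
Averaging the blocks removes $K$, so
$$B=I+O(\epsilon(1+\|S\|)).\tag{III.6}$$
Substituting back gives $KS=O(\epsilon(1+\|S\|))$. If $K$ has rank $r$, this implies $\|S\|=O(\epsilon)$.

(iii) The update of $E$ and the identity $WL^\dagger K+K=L^\dagger K$ give
$$\eta_t^{-1}E_{t+1}\Gamma_t^{-1}=WN_t-L^\dagger K+O(\epsilon).$$
Multiply on the right by $(\eta_t/\eta_{t+1})B^\top$, which is $I+O(\epsilon)$ by (III.6). The blocks of $N_t$ sum to zero, so $\|WN_t\|\le\lambda\|N_t\|$. The claim follows. ∎

*Proof of Theorem III.2.* Let $a\le1/2$, and suppose that $\operatorname{err}(Z_t)\le\epsilon$ for all large $t$, where $\epsilon$ is small. By Lemma III.1, eventually $\eta_t\|\Gamma_t\|^2\le1$ and $N_t=O(\epsilon)$. Thus
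$$E_t=\eta_t(-L^\dagger K+O(\epsilon))\Gamma_t,\qquad\mathbf U_{t+1}-\mathbf U_t=-LE_t-\eta_t\nabla_{\mathbf U}\Phi=\eta_tO(\epsilon)\Gamma_t.$$
Identity (II.4) yields
$$\Delta_{t+1}-\Delta_t\succeq P_t:=2\eta_t^2\,\Gamma_t^\top(H-C\epsilon I)\Gamma_t\succ0.\tag{III.7}$$
In particular $\Delta_t$ is bounded below, so $\Gamma_t^{-1}$ is bounded by Lemma III.1(i). Since $\sum_t\eta_t^2=\infty$, (III.7) gives $\lambda_{\min}(\Delta_t)\to\infty$. As $\Delta_t\preceq V_t^\top V_t$, this proves the third statement.

For large $t$ we now have $0\prec\Delta_t\preceq(1+C\epsilon)\Gamma_t^\top\Gamma_t$. Consequently,
$$\frac{\det\Delta_{t+1}}{\det\Delta_t}\ge1+\operatorname{tr}(\Delta_t^{-1}P_t)\ge1+2\eta_t^2(\operatorname{tr}H-C\epsilon),\qquad\det\Delta_t\le C\eta_t^{-r}.$$
If $a<1/2$, the first bound makes $\det\Delta_t$ grow faster than every power of $t$, which contradicts the second. The required smallness of $\epsilon$ depends only on the problem and $W$.

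If $a=1/2$, the two bounds require $2c^2(\operatorname{tr}H-C\epsilon)\le r/2$. This is false for small $\epsilon$ when $4c^2\operatorname{tr}(H)/r>1$. ∎

### C. The Critical Step Sizes

For $a=1/2$ and small $c$, the factors grow slowly enough for the product to converge.

**Theorem III.3.** *Let the problem be benign, with a unique minimizer $X^\star$ of rank $r$. Let $a=1/2$ and $4c^2\lambda_{\max}(H)<1$. For almost every initial point $Z$ there is a $T(Z)$ such that the run started from $Z$ at any $t_0\ge T(Z)$ satisfies $\operatorname{err}(Z_t)\to0$.*

We first show that the run comes close to a minimizer.

**Lemma III.2.** *Let the problem be benign. For almost every initial point $Z$ there are a global minimizer $Z_\infty$ of $h$ and a constant $C_Z$ with the following property. Fix $\delta>0$. If $a=1/2$ and $t_0$ is sufficiently large, or if the step size is constant and sufficiently small, then some $t_1\ge t_0$ satisfies*
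$$\|Z_{t_1}-Z_\infty\|\le\delta,\qquad\|E_{t_1}\|\le C_Z\eta_{t_1}.$$

*Proof.* The gradient flow of $h$ from $\bar Z$ conserves $\Delta$ and decreases $h$. It stays in a compact set of the form $\mathcal K$ and therefore converges. For a $C^1$ map with everywhere invertible derivative, the points converging to linearly unstable fixed points form a null set [14]. Applied to the time-one map, this shows that the limit $Z_\infty$ is a global minimizer for almost every $Z$.

Choose a time $\tau\ge1$ at which the flow is within $\delta/2$ of $Z_\infty$. Let $t_1$ be the first index with $\sum_{t_0\le t<t_1}\eta_t\ge\tau$. While $\bar Z_t$ is within distance one of the flow trajectory, (III.1) and (III.2) hold with constants independent of $\delta$.

Thus (III.2) is an Euler scheme whose accumulated perturbation up to $t_1$ is $O(\tau\eta_{t_0})$. By Gronwall's inequality, its distance from the flow on $[0,\tau]$ tends to zero as $\eta_{t_0}\to0$. Moreover $t_1-t_0\ge1/\eta_{t_0}$ and $\eta_{t_1}/\eta_{t_0}\to1$. Hence the first term of (III.1) is eventually smaller than $\eta_{t_1}$. ∎

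*Proof of Theorem III.3.* Fix $Z$ as in Lemma III.2, and fix $\rho$ with $2c^2\lambda_{\max}(H)<\rho<1/2$. We choose, in this order, a small $\epsilon$, a large $M$, a small $\delta$ and a large $t_0$. Constants $C$ may depend on $Z$ but not on these four parameters.

We claim that, for all $t\ge t_1$,
$$\operatorname{err}(Z_t)\le\epsilon,\qquad\|Z_t\|^2\le M(t/t_1)^\rho.\tag{III.8}$$
Put $\zeta_t=\eta_tM(t/t_1)^\rho$. This sequence decreases to zero. Both $\zeta_{t_1}$ and $\sum_{t\ge t_1}\zeta_t/t$ are $o(1)$ as $t_0\to\infty$. The claim holds at $t_1$. Assume that it holds up to time $T$.

**The error stays small.** For $t\le T$ we have $\|\nabla\Phi(Z_t)\|\le C\|Z_t\|$. Mixing takes convex combinations of the copies. So, on the segment from $Z_t$ to $Z_{t+1}$, the error is at most $\epsilon+C\zeta_t\le2\epsilon$ and the norm is at most $2\|Z_t\|$. It follows that $\eta_t\nabla^2\Phi=o(1)$ there. As $L\prec I$, Taylor's formula gives
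$$F_{\eta_t}(Z_{t+1})\le F_{\eta_t}(Z_t)-\frac{\|Z_{t+1}-Z_t\|^2}{2\eta_t}.\tag{III.9}$$

Lemma III.2 gives $\|N_{t_1}\|\le C$. By Lemma III.1(iii), applied with $2\epsilon$,
$$\|N_t\|\le C\big(\tfrac{1+\lambda}2\big)^{t-t_1}+C\epsilon\qquad(t\le T+1).\tag{III.10}$$
Hence $\|E_t\|\le C\eta_t\|\Gamma_t\|$. Both $\|E_tV_t^\top\|$ and the penalty in $F_{\eta_t}(Z_t)$ are therefore $O(\zeta_t)$.

Write $\mathcal F_t=F_{\eta_t}(Z_t)$. Replacing $\eta_t$ by $\eta_{t+1}$ changes the penalty by a relative amount $O(1/t)$, so
$$\mathcal F_t=g(\bar U_t,V_t)+O(\zeta_t),\qquad\mathcal F_{t+1}\le\mathcal F_t-\frac{\|Z_{t+1}-Z_t\|^2}{2\eta_t}+\frac{C\zeta_t}t.\tag{III.11}$$
Summing gives
$$g(\bar U_{T+1},V_{T+1})+\sum_{t=t_1}^T\frac{\|Z_{t+1}-Z_t\|^2}{2\eta_t}\le C\delta+o(1).\tag{III.12}$$
By coercivity and uniqueness, a sufficiently small value of $g$ puts the product within $\epsilon/2$ of $X^\star$. Hence $\operatorname{err}(Z_{T+1})\le\epsilon$.

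**The factors grow slowly.** Inequality (III.12) also gives $\sum_{t=t_1}^T\|Z_{t+1}-Z_t\|^2\le1$. By (II.4), $\Delta_t\succeq\Delta_{t_1}-I$ for $t\le T+1$. Lemma III.1(i) then bounds $\Gamma_t^{-1}$ and $\mathbf U_t$ by a constant.

Choose $C_1$ so that $D_t=\operatorname{tr}\Delta_t+C_1\ge\|Z_t\|^2$. We have
$$\langle E_t,LE_t\rangle\le\eta_t^2\big(\lambda_{\max}(H)+C\|N_t\|\big)\|\Gamma_t\|^2.$$
For small $\epsilon$, (II.4) and (III.10) therefore imply
$$D_{t+1}\le\Big(1+\frac\rho t+C\big(\tfrac{1+\lambda}2\big)^{t-t_1}\Big)D_t+\|Z_{t+1}-Z_t\|^2.$$
Thus $D_{T+1}\le C((T+1)/t_1)^\rho$. Taking $M$ at least this constant proves (III.8).

**The error tends to zero.** By (III.11), the sequence $\mathcal F_t$ converges, and so does $g(\bar U_t,V_t)$. By (III.12), $\sum_t\eta_t\|\nabla F_{\eta_t}(Z_t)\|^2<\infty$. Since $\sum_t\eta_tt^{-\rho}=\infty$, we have $t^{\rho/2}\|\nabla F_{\eta_t}(Z_t)\|\to0$ along a subsequence.

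The normalized pair $(\hat U_t,\hat V_t)=(\bar U_t\Gamma_t^\top,V_t\Gamma_t^{-1})$ is within $O(\epsilon)$ of $(U^\star,V^\star)$ and has product $\bar U_tV_t^\top$. The penalty gradients sum to zero over the nodes, so
$$\nabla g(\hat U_t,\hat V_t)=\Big(\sum_j\nabla_{U^j}F_{\eta_t}(Z_t)\,\Gamma_t^{-1},\ \nabla_VF_{\eta_t}(Z_t)\,\Gamma_t^\top\Big)+O(\zeta_t).$$
This tends to zero along the subsequence. Some limit point of the normalized pairs is therefore critical. For small $\epsilon$, the Łojasiewicz inequality at $(U^\star,V^\star)$ shows that its value is zero. Hence $g(\bar U_t,V_t)\to0$. Together with $E_tV_t^\top\to0$, this gives $\operatorname{err}(Z_t)\to0$. ∎

The hypotheses of all three theorems hold generically in low-rank approximation.

**Corollary III.1.** *Let $f(X)=\frac12\|X-Y\|^2$, with $n\ge2r$ and $m_1,m_2\ge r$. For almost every $Y$, the minimizer is unique, has rank $r$, and has $H\succ0$. Theorems III.1–III.3 then apply. For $r=1$, the critical schedule is $\eta_t=1/(2\sqrt{Ht})$.*

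*Proof.* The set $\Omega=\{Y:\sigma_r(Y)>\sigma_{r+1}(Y)\}$ is open and has full measure. On it, the minimizer is unique and has rank $r$. The set $\Omega$ is connected: shrinking the trailing singular values joins each point to the rank-$r$ matrices, which form a connected set because $n>r$.

The function $\det(K^\top K)$ is analytic on $\Omega$, so it suffices to find one point where it is nonzero. Let $[P\ P']$ have $2r$ orthonormal columns. Take $Y_1=[P+P'/2,\ 0]$ and $Y_2=[P-P'/2,\ 0]$, and set the other blocks to zero. Then $K_1=-P'/(2\sqrt2)$ has rank $r$. ∎

In particular, the corollary applies with probability one to a low-rank matrix plus Gaussian noise of any positive variance.

### D. Constant Step Sizes with Noiseless Data

We return to the setting of [1], [2], where $H=0$.

**Theorem III.4.**

*(i) Consider noiseless recovery with analytic losses and $\operatorname{rank}X^\star=r$. For almost every initial point $Z$ there is an $\eta_0(Z)>0$ such that DGD with any constant step size $\eta\le\eta_0(Z)$ converges linearly to a consensus point with $UV^\top=X^\star$.*

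*(ii) Let $J=2$, $n=m_1=m_2=r=1$ and $f_1(x)=f_2(x)=\frac12(x-1)^2$. Fix $\lambda\in(0,1)$. For every sufficiently small constant step size, every neighborhood of the origin in $\mathbb R^4$ contains a nonempty open set of initial points from which the iterates and both local losses tend to infinity.*

The instance in (ii) has $\alpha=\beta$ and exactly rank-one data. It shows that [2, Theorem 9] is false without its conditioning on bounded iterates.

*Proof of (i).* Take $Z_\infty$ from Lemma III.2. Let $\mathcal O$ be the manifold of consensus factorizations of $X^\star$. The function $F_\eta$ is nonnegative and vanishes, together with its gradient, on $\mathcal O$.

By restricted strong convexity, a direction lies in the kernel of $\nabla^2F_1$ at a point of $\mathcal O$ only if it preserves consensus and the product to first order. Both factors have rank $r$, so such a direction is tangent to $\mathcal O$.

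For $Z'$ near $Z_\infty$, let $D$ be its displacement from the nearest point of $\mathcal O$. Let $Q=\nabla^2F_\eta[D,D]$, evaluated at that nearest point. For $\eta\le1$ we have $Q\ge\mu\|D\|^2$, with $\mu>0$ independent of $\eta$. The penalty is quadratic, so, uniformly in $\eta$,
$$F_\eta(Z')=Q/2+O(\|D\|^3),\qquad\langle\nabla F_\eta(Z'),D\rangle=Q+O(\|D\|^3).$$
It follows that $\|\nabla F_\eta\|^2\ge\mu F_\eta/4$ on a fixed ball around $Z_\infty$.

For small $\eta$, inequality (III.9) holds on this ball. Each step then multiplies $F_\eta$ by at most $1-\mu\eta/8$, and
$$\|Z_{t+1}-Z_t\|\le C\Big(\sqrt{F_\eta(Z_t)}-\sqrt{F_\eta(Z_{t+1})}\Big).$$
Lemma III.2 gives $F_\eta(Z_{t_1})=O(\delta+\eta)$. For small $\delta$ and $\eta$, the run therefore stays in the ball and converges linearly to a point of $\mathcal O$. ∎

*Proof of (ii).* We construct an orbit that follows a slowly moving equilibrium past a period-doubling instability, and then perturb it. Such delayed instabilities are a known phenomenon [16]. Implied constants below depend only on $\lambda$, unless stated otherwise.

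The plane $(U^1,V_1)=-(U^2,V_2)=(u,v)$ is invariant. On it, DGD is the map $\mathcal T$ given by
$$u'=\lambda u+\eta(1-uv)v,\qquad v'=v+\eta(1-uv)u.$$
Put $s=\eta v^2$, $y=\eta u^2$ and $x=uv$. Let $\mu=1-\lambda$ and $\phi(s)=s/(\mu+s)$. For $v\ne0$,
$$q:=\frac{v'}v=1+\frac{\eta^2x(1-x)}s,\qquad s'=q^2s,\qquad x'=q\big[\phi(s)+(\lambda-s)(x-\phi(s))\big].\tag{III.13}$$
Define $d$ by $x=\phi+\phi(1-\phi)d$, and call $\{v>0,\ |d|\le1/2\}$ the *strip*. There $x(1-x)\asymp\phi(1-\phi)$, so $q-1\asymp\eta^2/(1+s)^2$. Both $\phi$ and $\phi(1-\phi)$ change by a relative amount $O(q-1)$ in one step. Hence, uniformly in the strip,
$$s'-s\asymp\frac{\eta^2s}{(1+s)^2},\qquad|d'-(\lambda-s)d|\le C_0\eta^2.\tag{III.14}$$

**An orbit that never leaves the strip.** Start with $s\le1$ and $|d|\le\eta$. By (III.14), the bound $|d|\le\eta$ persists while $s\le1+\lambda-C_0\eta$. Another $O(1/\eta)$ steps take $s$ past $1+\lambda+\eta$. During these steps $|\lambda-s|\le1+\eta$, so $d$ remains $O(\eta)$. After that, if $|d|=1/2$, then $d'$ has the opposite sign and $|d'|>1/2$.

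Choose $z$ with $d=0$ and $s$ very small. Join $z$ to $\mathcal Tz$ by a segment in the $(s,d)$ coordinates. This arc has $|d|\le\eta$ and lies in the prescribed neighborhood of the origin.

If a point of the arc first leaves the strip at time $t$, label it by the sign of $(-1)^td_t$. The label is locally constant. Indeed, the exit time can jump only at an orbit that touches $|d|=1/2$, and such an orbit exits at the next step on the opposite side. If $z$ has a label, then $\mathcal Tz$ has the opposite one. Since the arc is connected, some point $z_*$ has no label. Its orbit stays in the interior of the strip, and $s_t\to\infty$ by (III.14).

**Nearby orbits leave late.** Fix a large constant $S$ and a time $t_1$ with $s_{t_1}(z_*)>S$. Take a small closed square $\mathcal Q$ around $z_*$, inside the prescribed neighborhood, whose orbits stay in the strip through time $t_1$ and satisfy $s_{t_1}>S$.

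Suppose that no orbit from $\mathcal Q$ leaves the strip. The components of $\mathcal T^t$ are polynomials of degree at most $3^t$, and they are $O(2^t)$ on $\mathcal Q$, with a constant depending on $\mathcal Q$. Markov's inequality bounds the derivative of a polynomial of degree $k$ on a fixed interval by $O(k^2)$ times its supremum. So $\det D\mathcal T^t$ grows at most exponentially on $\mathcal Q$.

On the other hand,
$$\det D\mathcal T=(\lambda-s)(1-y)-\eta^2(1-2x)^2$$
tends to $-\infty$ along every orbit that stays in the strip, since $0<x<1$ and $y=\eta^2x^2/s$. Each $\det D\mathcal T^t$ is a nonzero polynomial, because its value at the origin is $(\lambda-\eta^2)^t$. At almost every point of $\mathcal Q$, these determinants are all nonzero and grow faster than exponentially. This contradiction shows that some orbit from $\mathcal Q$ leaves the strip.

**Growth after leaving.** Put $w=x-\phi(s)$ and $b=\eta|w|/\sqrt s$. Any orbit from $\mathcal Q$ that exits does so with $s>S$ and $|w|\ge\mu/(4s)$. Consider a state with
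$$s\ge S/25,\qquad|w|\ge\mu/(4s),\qquad y\le1/10.$$
Then $|1-x|\le5|w|$ and $b\le\sqrt y+\eta/\sqrt s\le1/3$. Also
$$|q-1|=\sqrt y\,\eta|1-x|/\sqrt s\le\min\{2b,1/8\}.$$
By (III.13), $w'=q(\lambda-s)w+O(|q-1|)$. For large $S$ this gives $|w'|\ge s|w|/2$ and $b'\ge2b$.

Along consecutive states of this kind, $\sum|q-1|\le4/3$, so $\prod q^2>1/25$. The first two conditions therefore persist as long as the third does. Since $b$ at least doubles at each step, $y$ eventually exceeds $1/10$. At the first such time, $s\ge S/25$ and $|x|=\sqrt{sy}/\eta\ge10$. Since $u'/u=\lambda-s(1-1/x)$, the next value of $y$ exceeds $10$.

Choose $t_2>t_1$ such that $y_{t_2}>10$ for some orbit from $\mathcal Q$. The function $\max_{t_1\le t\le t_2}y_t$ is continuous on $\mathcal Q$ and is less than $1/10$ at $z_*$. It therefore equals $10$ somewhere on $\mathcal Q$. For that orbit, the first time after $t_1$ with $y>1/10$ must be $t_2$, since otherwise the next value would exceed $10$. Thus $y_{t_2}=10$ and $s_{t_2}\ge10$.

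**Divergence on an open set.** When $s,y\ge10$, we have $|u'/u|\in[0.8s,1.2s]$ and $|v'/v|\in[0.8y,1.2y]$. Let $m_-$ and $m_+$ be the smallest and largest absolute values among the four coordinates of $\sqrt\eta\,Z$. On our orbit, $m_-'\ge0.8m_-^3$, while $m_+/m_-$ grows by a factor of at most $1.5$ per step. The orbit therefore enters the open set
$$\mathcal D=\{Z\in\mathbb R^4:\ m_->10,\ m_+<m_-^2/10\}.$$
In the full iteration, each coordinate of $\sqrt\eta\,Z$ is updated to a cubic monomial with coefficient $-1$, plus linear terms of total size at most $2m_+$. On $\mathcal D$ this gives $m_-'\ge0.98m_-^3$ and $m_+'\le1.02m_+^3<(m_-')^2/10$. So $\mathcal D$ is forward invariant, and all coordinates diverge on it. The initial points in the prescribed neighborhood that eventually enter $\mathcal D$ form the required open set. ∎

## IV. Conclusion

Without regularization, network averaging makes the factors drift out of balance, and a benign geometry alone does not ensure that DGD converges. For benign problems with a unique rank-$r$ optimum and $H\succ0$, success and failure are separated by the decay rate $t^{-1/2}$. In rank one the critical constant is exact. For noiseless data, small constant step sizes can give linear convergence, but they cannot guarantee it almost surely from a ball around the origin.

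Some questions remain open. For $r>1$, our two critical constants can differ by a factor of up to $\sqrt r$, and we do not determine the behavior between them. The convergence theorems give no bound on the time spent near saddles. The open set in Theorem III.4(ii) may have very small measure, and we do not estimate it.
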